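# Acting on hypothetical answers: prophet inequalities for queries of bounded rank over independent data streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hypothetical answer warns that a continuous query may acquire an answer if certain facts arrive. We ask whether such warnings can be acted upon at low cost. A stream is produced over a known horizon by independent sources with known distributions. A controller may veto the output of any source at unit cost, but only at the moment it arrives. It must prevent every answer to a negation-free Temporal Datalog query.

Suppose that the query has rank $k$, meaning that $k$ sources always suffice to witness an answer. We give a controller whose expected cost is $O(k^2\log k)$ times that of an optimal controller that knows the whole stream in advance. A variant using polynomially many entailment tests achieves $O(k^3\log k)$. If each source is silent with probability at least $\varepsilon$, the ratio improves to $O(k\log(k/\varepsilon))$, and $\Omega(k)$ is necessary already for $\varepsilon=1/2$. These bounds depend neither on the length of the stream nor on the number of objects, and they cover every negation-free query whose pre-processing into hypothetical answers terminates. No constant ratio holds in general for recursive queries, correlated sources or unequal costs.

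## 1 Introduction

Continuous queries over data streams often describe events that nobody wants to happen, such as a malfunction or an overload. Learning the answer once it is certain is then of limited use. Cruz-Filipe, Gaspar and Nunes [1] therefore introduced *hypothetical answers*, which report a possible answer together with the future facts on which it depends. Their motivation is that a user who is warned in time can take preventive measures, for example by making sure that one of those facts never occurs. They also suggest ranking hypothetical answers by confidence.

Their work explains how to compute the warnings. It does not say which of them to act on, and this choice is hard for two reasons. Warnings overlap, so one early measure may do the work of thousands of later ones. Most warnings are also false alarms, so one late measure may do the work of thousands of earlier ones. Waiting until the last moment and acting on every likely warning are both arbitrarily wasteful (Example 2).

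The natural benchmark is a *prophet*, who sees the entire stream and removes as little as possible from it. We show that, when the sources of the stream are independent, an online controller can stay within a constant factor of the prophet. The constant depends only on the number of hypotheses that an answer may need.

The controller does not rank warnings one at a time. It maintains a *scenario*, which is a complete answer-free stream whose future is simulated. It vetoes an arrival exactly when this would give the scenario an answer. Thus it acts on those hypothetical answers whose hypotheses come true in a suitably chosen imaginary future.

**Contribution.** Consider a negation-free query of rank $k$, and finitely many independent sources with known distributions, each of which can be vetoed at unit cost. We prove the following bounds on the ratio between the expected costs of an online controller and of the prophet.

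| Sources | Ratio | Result |
|---|---|---|
| each silent with probability at least $\varepsilon$ | $e\,k\ln(2k/\varepsilon)$ | Theorem 1 |
| arbitrary | $1+k(k+1)\ln(k+1)$ | Theorem 3 |
| arbitrary, with polynomially many entailment tests | $k+2k(k+1)^2\ln(k+1)$ | Theorem 4 |
| lower bound, each silent with probability $1/2$ | $(k+3)/4$ | Theorem 5 |

Our controllers prevent all answers with certainty; only their cost is random. The upper bounds include non-connected queries, and recursive queries of bounded rank. If the sources that witness an answer can always be chosen close together in time, the guarantees extend to unbounded streams (Corollary 6).

The proofs rest on two inequalities that relate both costs to relative entropy. The first bounds the number of vetoes by $k$ times the relative entropy of the scenario with respect to the stream. The second turns the prophet's solution on a sample into a scenario of small relative entropy, by hiding it among randomly chosen sources.

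**Structure.** Section 2 recalls the background, and Section 3 defines the prevention problem. Section 4 introduces scenarios, proves the two inequalities, and treats sources that may be silent. Section 5 gives a two-stage controller for arbitrary independent sources. Section 6 proves the lower bounds. Section 7 discusses related work, and Section 8 concludes.

## 2 Background

### 2.1 Continuous queries and hypothetical answers

We use negation-free Temporal Datalog as in [1, 2]. Atoms have object arguments and a final temporal argument. A program $\Pi$ is a finite set of rules, which may include facts representing background knowledge. A query is a pair $Q=\langle A,\Pi\rangle$, where $A$ is an intensional atom. An *answer* to $Q$ over a set $D$ of extensional facts is a ground substitution $\theta$ such that $\Pi\cup D\models A\theta$. Adding facts to $D$ never removes an answer.

Let $D_\tau$ be the set of facts received up to time $\tau$, with $D_{-1}=\emptyset$. A *hypothetical answer* over $D_\tau$ is a pair $\langle\theta,H\rangle$, where $H$ is a minimal finite set of extensional facts later than $\tau$ such that $\Pi\cup D_\tau\cup H\models A\theta$. The elements of $H$ are its *hypotheses*. Facts of $D_\tau$ needed for the entailment are its *evidence*.

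The algorithm of [1] starts with a pre-processing step. When this step terminates, it returns a finite set $\mathcal P_Q$ of schemas whose instances include all hypothetical answers over $D_{-1}$. In that case $Q$ is equivalent to a finite union of conjunctive queries.

### 2.2 Relative entropy

For distributions $\mu,\nu$ on a finite set, let
$$\mathrm{KL}(\mu\|\nu)=\sum_z\mu(z)\ln\frac{\mu(z)}{\nu(z)} .$$
We use the following standard facts; see [4] for (E1) and (E2).

- **(E1)** If $\mu$ is supported on a set $B$, then $\mathrm{KL}(\mu\|\nu)\ge\ln(1/\nu(B))\geq 0$. The first inequality is an equality for $\mu=\nu(\cdot\mid B)$.
- **(E2)** The chain rule holds: the relative entropy of joint distributions is that of their first components plus the expected relative entropy of the conditional distributions. Applying the same function to both distributions does not increase relative entropy.
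- **(E3)** $\sum_z\big(\sqrt{\mu(z)}-\sqrt{\nu(z)}\big)^2\le\mathrm{KL}(\mu\|\nu)$.

For (E3), put $\beta=\sum_z\sqrt{\mu(z)\nu(z)}$. Jensen's inequality gives $\mathrm{KL}(\mu\|\nu)\ge-2\ln\beta\ge2-2\beta$, and $2-2\beta$ is the left-hand side.

## 3 Preventing answers

We fix a query $Q$ that has no answer over the empty dataset.

**Definition 1.** A *stream model* is a sequence of *sources* $1,\dots,m$ with non-decreasing timestamps. Source $i$ emits a random finite set $X_i$ of extensional facts carrying its timestamp. The distribution $P_i$ of $X_i$ has finite support, and $X_1,\dots,X_m$ are independent. We write $P$ for their joint distribution. A source is *silent* if it emits $\emptyset$.

A source may be a single potential fact, a sensor at one time point, or an entire time slice. Facts emitted by the same source may be correlated in any way. The distributions may differ from source to source, and they may be deterministic.

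A *configuration* $x=(x_1,\dots,x_m)$ assigns to each source one of its possible outputs or $\emptyset$. We write:

- $x[i:=a]$ for the result of replacing $x_i$ by $a$;
- $x\setminus S$ for the result of silencing the sources in $S$;
- $x|_J$ for the result of silencing the sources outside $J$.

A configuration is *safe* if $Q$ has no answer over $\bigcup_i x_i$. Silencing sources preserves safety, and the configuration in which all sources are silent is safe.

**Definition 2.** The query has *rank* $k\ge1$ over the stream model if, for each unsafe $x$, there is a set $J$ of at most $k$ sources such that $x|_J$ is unsafe. We call $J$ a *witness* for $x$.

**Proposition 1.**

1. If every hypothetical answer over $D_{-1}$ has at most $k$ hypotheses, then $Q$ has rank $k$ over every stream model. Such a $k$ exists whenever pre-processing terminates.
2. Suppose that every answer with timestamp $t$ follows from the input facts with timestamps in $[t-w,t+d]$, and that there are at most $s$ sources per time point. Then $Q$ has rank $s(w+d+1)$.

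*Proof.* For (1), an unsafe configuration contains a minimal set of facts entailing some answer. This is the set of hypotheses of a hypothetical answer over $D_{-1}$. Choose one source for each of these facts. If $\mathcal P_Q$ is finite, the size of its largest schema is a suitable $k$. For (2), take all sources in the interval. ∎

Part (2) allows arbitrary recursion within a time window, for instance reachability in a graph that is delivered as one slice.

**Definition 3.** A *controller* knows $Q$ and the stream model, and may use randomness. It receives $X_1,\dots,X_m$ in order, and irrevocably *accepts* or *vetoes* each output before receiving the next. The configuration obtained by silencing the vetoed sources must always be safe. The *cost* of the controller is its expected number of vetoes.

**Definition 4.** Let $\mathrm{opt}(x)=\min\{|S| : x\setminus S\text{ is safe}\}$. The cost of the *prophet* is $\mathrm{OPT}=\mathbb E\,\mathrm{opt}(X)$.

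Every controller has cost at least $\mathrm{OPT}$. We use the following example throughout.

**Example 1.** The operator of a wind farm receives requests to switch a substation $Y$, and requests to ramp up a turbine $U$ attached to it. Any request may be refused. The substation trips if the two operations happen at consecutive time points:
$$\begin{aligned}
\mathsf{Switch}(Y,T)\wedge\mathsf{Ramp}(Y,U,T+1)&\to\mathsf{Trip}(Y,T+1)\\
\mathsf{Ramp}(Y,U,T)\wedge\mathsf{Switch}(Y,T+1)&\to\mathsf{Trip}(Y,T+1).
\end{aligned}$$
The query for $\mathsf{Trip}(Y,T)$ has rank $2$. Consider one switch request and $n$ ramp requests for the same substation, each being a source. The switch is at time $0$ and the ramps are at time $1$, or the other way round. In both cases $\mathrm{OPT}\le1$, since the prophet can refuse the switch. ◁

**Example 2.** Suppose that the switch request is certain to arrive, and that each ramp request arrives with probability $1/2$.

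If the switch comes first, a controller that vetoes only when an answer is about to be completed has cost $n/2$.

If the ramps come first, each of them is evidence for a hypothetical answer whose only hypothesis is certain to arrive. A controller that vetoes the evidence of every sufficiently probable hypothetical answer again has cost $n/2$. ◁

## 4 Controllers from simulated futures

In this section and the next, $Q$ has rank $k$. The only other properties of $Q$ that we use are those of safety stated after Definition 1.

### 4.1 Scenarios and sweeps

A *scenario* for $P$ is a safe configuration of positive probability under $P$. An output $a$ of source $i$ is *blocked* by a configuration $z$ if $z[i:=a]$ is unsafe. Let
$$b_i(z)=P_i\{a : a\text{ is blocked by }z\}.$$
This quantity does not depend on $z_i$. If $z$ is a scenario, then $b_i(z)<1$, because $z_i$ is not blocked.

**Definition 5.** Given a scenario $z$ and an output $a$ drawn from $P_i$, *step $i$* proceeds as follows.

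- If $a$ is not blocked by $z$, accept it and set $z_i:=a$.
- Otherwise, reject it and draw a new $z_i$ from $P_i$ conditioned on not being blocked.

A *sweep* performs steps $1,\dots,m$. It is *real* if it uses the outputs of the stream, and *simulated* if it uses fresh samples.

When each source emits at most one fact, the rule has a simple reading. An arriving fact is rejected if, together with the earlier part of the scenario, it entails an answer or is evidence for a hypothetical answer whose hypotheses all lie in the remaining part.

**Lemma 2.** Consider a real sweep whose initial scenario is independent of the stream.

1. The accepted outputs form a safe configuration.
2. After step $i$, the new $z_i$ is distributed, given the previous scenario, as $P_i$ conditioned on not being blocked.
3. The probability of a rejection at step $i$ is $\mathbb E\,b_i(z)$, where $z$ is the scenario before that step.

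*Proof.* Each step turns a scenario into a scenario, and each accepted output remains a coordinate of the final scenario. This proves (1).

The output $X_i$ is independent of the scenario before step $i$, which proves (3). Writing $b=b_i(z)$, an unblocked output $a$ becomes the new $z_i$ with probability
$$P_i(a)+b\,\frac{P_i(a)}{1-b}=\frac{P_i(a)}{1-b}.$$
This proves (2). ∎

### 4.2 Blocking and relative entropy

The first inequality says that scenarios which block much must be far from the true distribution.

**Lemma 3 (Blocking).** For every distribution $\mu$ on scenarios for $P$,
$$\sum_{i=1}^m\mathbb E_{Z\sim\mu}\,b_i(Z)\;\le\;k\,\mathrm{KL}(\mu\|P).$$

*Proof.* Fix a linear order $\sigma$ on the sources, unrelated to time. Let $L_i$ be the set of sources that precede $i$ in $\sigma$, and put $b_i^\sigma(z)=b_i(z|_{L_i})$.

Since $Z$ is safe, $Z_i$ is not blocked by $Z|_{L_i}$. Hence, given $Z|_{L_i}$, the variable $Z_i$ is supported on a set of $P_i$-measure $1-b^\sigma_i(Z)$. As $P$ is a product distribution, (E1) and (E2) give
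$$\mathrm{KL}(\mu\|P)\;\ge\;\sum_i\mathbb E\ln\frac1{1-b_i^\sigma(Z)}\;\ge\;\sum_i\mathbb E\,b_i^\sigma(Z).\tag{1}$$

Now choose $\sigma$ uniformly at random. Let $z$ be a scenario that blocks the output $a$ of source $i$, and let $J$ be a witness for $z[i:=a]$. Then $i\in J$, because $z$ is safe. With probability $1/|J|\ge1/k$, source $i$ is the last element of $J$ in $\sigma$. In that case $z|_{L_i}$ also blocks $a$.

Therefore $\mathbb E_\sigma\, b_i^\sigma(z)\ge b_i(z)/k$. Averaging (1) over $\sigma$ proves the lemma. ∎

Suppose that $P[\text{safe}]>0$. The *stationary controller* for $P$ draws its initial scenario from $\pi=P(\cdot\mid\text{safe})$, performs a real sweep, and vetoes the rejected outputs.

**Proposition 4.** The stationary controller has cost at most $k\ln(1/P[\text{safe}])$.

*Proof.* By Lemma 2(2), each step resamples one coordinate from its conditional distribution under $\pi$. So the scenario has distribution $\pi$ before every step. By Lemma 2(3), the cost is $\sum_i\mathbb E_\pi b_i$. Apply Lemma 3 and (E1). ∎

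**Example 3.** In Example 1, let every request arrive with probability $1/2$. There are $2^n$ scenarios without the switch and one with it, and all are equally likely under $\pi$. The switch is blocked by $2^n-1$ of them, and each ramp by one. The cost is therefore
$$\frac{2^n-1+n}{2(2^n+1)}<1,$$
whichever requests come first. For large $n$ the controller almost always refuses the switch and accepts the ramps, as the prophet does. ◁

### 4.3 Hiding the prophet's solution

To use Lemma 3, we need scenarios whose relative entropy is comparable to $\mathrm{OPT}$. We could draw a sample and repair it as the prophet would. However, naming the sources to be silenced may take about $\ln m$ units of entropy each. We avoid this dependence on $m$ by silencing many additional sources at random.

For a set $W$ of sources, let $P^W$ be the distribution of $X\setminus W$. It is the stream model in which the sources in $W$ are always silent.

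**Lemma 5 (Masking).** Let $S$ be a function such that $x\setminus S(x)$ is safe for every $x$. Let $X\sim P$. Independently of $X$, let $R$ contain each source independently with probability $\rho\in(0,1]$. Put
$$W=R\cup S(X),\qquad Z=X\setminus W,\qquad K=\mathbb E|S(X)|\cdot\ln(1/\rho).$$
Then $Z$ is always safe, and:

1. the relative entropy of the distribution of $Z$ with respect to that of $X\setminus R$ is at most $K$;
2. if $\mu_W$ is the distribution of $Z$ given $W$, then $\mathbb E_W\,\mathrm{KL}(\mu_W\|P^W)\le K$.

*Proof.* Safety holds because $W\supseteq S(X)$.

Given $X=x$, the set $W$ is distributed as $R$ conditioned on the event $R\supseteq S(x)$. This event has probability $\rho^{|S(x)|}$. By (E1) and (E2), the relative entropy of $(X,W)$ with respect to $(X,R)$ is exactly $K$.

Apply the function $(x,V)\mapsto(V,x\setminus V)$ to both pairs. By (E2), the relative entropy of $(W,Z)$ with respect to $(R,X\setminus R)$ is at most $K$. Projecting onto the second component gives (1).

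Given $R=V$, the configuration $X\setminus R$ has distribution $P^V$. So the chain rule gives (2). ∎

### 4.4 Sources that may be silent

**Theorem 1.** Let $Q$ have rank $k$, and suppose that each source is silent with probability at least $\varepsilon>0$. Then
$$\ln\frac1{P[\text{safe}]}\;\le\;e\ln\frac{2k}{\varepsilon}\cdot\mathrm{OPT}.$$
Consequently, the stationary controller has cost at most $e\,k\ln(2k/\varepsilon)\cdot\mathrm{OPT}$.

*Proof.* For $\lambda\in(0,1]$, let $P_\lambda$ be obtained from $P$ by silencing each source independently with probability $1-\lambda$. Put
$$F(\lambda)=P_\lambda[\text{safe}]>0,\qquad G(\lambda)=-\ln F(\lambda),\qquad \pi_\lambda=P_\lambda(\cdot\mid\text{safe}).$$
We must bound $G(1)$. Throughout this proof, $b_i$ is defined with respect to the original $P_i$.

*Step 1: a bound for $\lambda<1$.* Apply Lemma 5(1) with an optimal $S$ and $\rho=1-\lambda$. Since $Z$ is always safe, (E1) gives
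$$G(\lambda)\le\mathrm{OPT}\cdot\ln\frac1{1-\lambda}.\tag{2}$$

*Step 2: the growth of $G$.* Let $s_i(z)$ be $1$ if $z[i:=\emptyset]$ is safe, and $0$ otherwise. The $i$-th factor of $P_\lambda$ is $\lambda P_i+(1-\lambda)\delta_\emptyset$, where $\delta_\emptyset$ is concentrated on $\emptyset$. Given the other coordinates, the configuration is therefore safe with probability $s_i(1-\lambda b_i)$. Differentiating one factor at a time yields
$$F'(\lambda)=-\sum_i\mathbb E_{P_\lambda}[s_ib_i].$$

If $s_i=1$, then silence is not blocked, so $1-\lambda b_i\ge\varepsilon$. Hence
$$F(\lambda)\,\mathbb E_{\pi_\lambda}b_i=\mathbb E_{P_\lambda}\big[s_i(1-\lambda b_i)b_i\big]\ge\varepsilon\,\mathbb E_{P_\lambda}[s_ib_i].$$
It follows that $G'(\lambda)\le\varepsilon^{-1}\sum_i\mathbb E_{\pi_\lambda}b_i$.

In the stream model $P_\lambda$, a scenario $z$ blocks outputs of source $i$ of total probability $\lambda b_i(z)$. Lemma 3 for this model gives $\lambda\sum_i\mathbb E_{\pi_\lambda}b_i\le k\,G(\lambda)$. Thus
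$$G'(\lambda)\le\frac{k}{\varepsilon\lambda}\,G(\lambda),$$
so $\lambda^{-k/\varepsilon}G(\lambda)$ is non-increasing.

*Step 3: the choice of $\lambda$.* Take $\lambda=e^{-\varepsilon/k}$. By Step 2, $G(1)\le e\,G(\lambda)$. Since $\varepsilon/k\le1$, we have $1-\lambda\ge\varepsilon/(2k)$. Inequality (2) now gives the first claim, and Proposition 4 gives the second. ∎

Together with Proposition 4, this shows that $\mathrm{OPT}$ and $\ln(1/P[\text{safe}])$ agree up to factors depending only on $k$ and $\varepsilon$.

## 5 A two-stage controller for arbitrary independent sources

The stationary controller has two shortcomings. First, it assumes that we can sample from $\pi$, and we have no efficient way of doing so. Second, it can behave badly when some outputs are certain. In Example 2, every scenario contains the switch, so all ramps are vetoed. We now remove both shortcomings.

### 5.1 Pre-processing step

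The following is done before the stream starts.

1. Draw a sample $\tilde X\sim P$, and compute a set $S=S(\tilde X)$ such that $\tilde X\setminus S$ is safe.
2. Give each source an independent, uniformly random colour in $\{0,\dots,k\}$. Let $W_c$ consist of $S$ and all sources of colour $c$.
3. For each colour $c$, create a *monitor* for the stream model $P^{W_c}$, and give it an initial scenario.

We consider two versions.

In the *exact version*, $S$ has minimum size. Monitor $c$ draws its scenario from $P^{W_c}(\cdot\mid\text{safe})$. This distribution is defined, since $\tilde X\setminus W_c$ is a scenario for $P^{W_c}$.

In the *efficient version*, $S$ is computed greedily. Start with $S=\emptyset$. While $\tilde X\setminus S$ is unsafe, add to $S$ an inclusion-minimal set $J$ of sources such that $(\tilde X\setminus S)|_J$ is unsafe. Monitor $c$ then starts from $\tilde X\setminus W_c$. It draws $r$ uniformly from $\{0,\dots,m^2-1\}$ and performs $r$ simulated sweeps for $P^{W_c}$.

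### 5.2 The online step

When $X_i$ arrives, each monitor $c$ performs step $i$. It uses the output $X_i$ if $i\notin W_c$, and the output $\emptyset$ otherwise. The controller vetoes source $i$ if $i\in S$ or if some monitor rejects.

In particular, a source is not vetoed merely because a monitor ignores it. The random masks cost nothing.

**Example 4.** In Example 2, with $n$ large, the sample almost certainly contains at least two ramps. The exact version then takes $S$ to consist of the switch. All monitors ignore the switch, so none of them rejects a ramp, and only the switch is vetoed. ◁

### 5.3 Correctness

**Theorem 2 (Soundness).** If $Q$ has rank $k$, then in both versions the accepted configuration is always safe.

*Proof.* Suppose that it is unsafe, and let $J$ be a witness for it. We may assume that no source in $J$ was vetoed, since vetoed sources are silent in this configuration. In particular, $J\cap S=\emptyset$.

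As $|J|\le k$, some colour $c$ does not occur in $J$. Thus $J\cap W_c=\emptyset$, and monitor $c$ received and accepted the real outputs of all sources in $J$. This contradicts Lemma 2(1). ∎

**Theorem 3 (Competitiveness).** For every query of rank $k$ and every stream model as in Definition 1, the exact version has cost at most
$$\big(1+k(k+1)\ln(k+1)\big)\cdot\mathrm{OPT}.$$

*Proof.* Fix a colour $c$. The sources of this colour form a random set as in Lemma 5, with $\rho=1/(k+1)$. Let $\mu_{W_c}$ be the distribution of $\tilde X\setminus W_c$ given $W_c$. Then
$$\mathbb E\,\mathrm{KL}(\mu_{W_c}\|P^{W_c})\le\mathbb E|S|\cdot\ln(k+1).\tag{3}$$

The real stream is independent of the pre-processing step. So, given $W_c$, monitor $c$ is the stationary controller for $P^{W_c}$. By Proposition 4 and (E1), its expected number of rejections is at most
$$k\ln\frac1{P^{W_c}[\text{safe}]}\le k\,\mathrm{KL}(\mu_{W_c}\|P^{W_c}).$$

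Sum over the $k+1$ colours, apply (3), and add $\mathbb E|S|$ for the sources vetoed outright. Finally, $\mathbb E|S|=\mathrm{OPT}$. ∎

### 5.4 Complexity

The simulated sweeps of the efficient version need not bring the scenario close to the stationary distribution. It suffices that one further sweep changes its distribution little. This is true of most sweeps, because each change consumes relative entropy.

**Lemma 6 (Rehearsal).** Let the initial scenario have distribution $\mu$, and let $K=\mathrm{KL}(\mu\|P)$. Perform $r$ simulated sweeps, with $r$ uniform in $\{0,\dots,m^2-1\}$, followed by a real sweep. The expected number of rejections in the real sweep is at most $(2k+2)K$.

*Proof.* Real and simulated steps have the same effect on the distribution of the scenario. Let $\mu_{r,i}$ be this distribution after $r$ sweeps and $i$ further steps, so that $\mu_{r,m}=\mu_{r+1,0}$.

Suppose that step $i$ turns a distribution $\nu$ into $\nu'$. Let $z_{-i}$ denote the coordinates other than $i$. The step preserves the distribution of $z_{-i}$. By Lemma 2(2), for every $z$ in the support of $\nu'$,
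$$\frac{\nu'(z)}{P(z)}=\frac{\nu(z_{-i})}{P(z_{-i})}\cdot\frac1{1-b_i(z)}.$$
The support of $\nu'$ contains that of $\nu$, and the right-hand side depends only on $z_{-i}$. So its logarithm has the same expectation under $\nu$ and $\nu'$. This gives
$$\mathrm{KL}(\nu\|P)=\mathrm{KL}(\nu\|\nu')+\mathrm{KL}(\nu'\|P).\tag{4}$$

Put $d_r=\sum_{i=1}^m\mathrm{KL}(\mu_{r,i-1}\|\mu_{r,i})$. Telescoping (4) shows that
$$\mathrm{KL}(\mu_{r,0}\|P)\le K\quad\text{for all }r,\qquad\text{and}\qquad\sum_r d_r\le K.$$

By (E3), the triangle inequality in $\ell_2$ and the Cauchy–Schwarz inequality, for all $i\le m$,
$$\sum_z\Big(\sqrt{\mu_{r,i}(z)}-\sqrt{\mu_{r,0}(z)}\Big)^2\le m\,d_r.$$
For non-negative $u,v$ we have $u\le2v+2(\sqrt u-\sqrt v)^2$. Since $0\le b_i\le1$, it follows that
$$\mathbb E_{\mu_{r,i-1}}b_i\le2\,\mathbb E_{\mu_{r,0}}b_i+2m\,d_r.$$

Sum over $i$ and apply Lemma 3 to $\mu_{r,0}$. By Lemma 2(3), the expected number of rejections in sweep $r+1$ is at most $2kK+2m^2d_r$. Averaging over the $m^2$ values of $r$ gives $2kK+2K$. ∎

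**Theorem 4 (Complexity).** For every query of rank $k$ and every stream model as in Definition 1, the efficient version has cost at most
$$\big(k+2k(k+1)^2\ln(k+1)\big)\cdot\mathrm{OPT}.$$
If each source has at most $\omega$ possible outputs, it makes $O(k\omega m^3)$ safety tests in the pre-processing step and $O(k\omega)$ tests per source online.

In particular, let $Q$ be a fixed query for which $\mathcal P_Q$ is finite. Then the controller runs in expected time polynomial in the size of the stream model, given explicitly with rational probabilities.

*Proof.* The sets $J$ chosen by the greedy procedure are pairwise disjoint, by minimality. Each has at most $k$ elements, by minimality and Definition 2. Each $\tilde X|_J$ is unsafe, so every solution of the prophet for $\tilde X$ meets every $J$. Hence $\mathbb E|S|\le k\cdot\mathrm{OPT}$.

Given $W_c$, apply Lemma 6 to the stream model $P^{W_c}$ and the initial distribution $\mu_{W_c}$. Inequality (3) holds for any choice of the function $S$. So each monitor makes at most $(2k+2)\ln(k+1)\,\mathbb E|S|$ rejections in expectation. The total cost is at most
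$$\big(1+2(k+1)^2\ln(k+1)\big)\,\mathbb E|S|,$$
which gives the stated ratio.

A minimal $J$ is found by trying to silence the sources one at a time. Computing $S$ therefore takes $O(m^2)$ tests. Each step of a monitor takes at most $\omega$ tests. Each of the $k+1$ monitors performs fewer than $m^3$ simulated steps, and one real step per source.

If $\mathcal P_Q$ is finite, a safety test evaluates a fixed union of conjunctive queries, which takes polynomial time. ∎

**Remark.** If each source has a single non-empty output, a rejected output is always replaced by $\emptyset$. The efficient version then uses $P$ only through $m^2$ independent sample streams, which the monitors may share. The probabilities need not be known.

### 5.5 Unbounded streams

Consider now an infinite sequence of independent sources, finitely many at each time point. Say that $Q$ has rank $k$ and *span* $w\ge1$ if every unsafe configuration has a witness of at most $k$ sources whose timestamps differ by at most $w$. This holds for some $k$ and $w$ if $\mathcal P_Q$ is finite and, within each of its schemas, all timestamps are offsets of one temporal variable.

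Let $\mathrm{OPT}_\tau$ be the prophet's cost for the sources with timestamps below $\tau$.

**Corollary 6.** Let $Q$ have rank $k$ and span $w$, and let $C$ be the ratio in Theorem 3 or Theorem 4. There is a controller that prevents all answers on the infinite stream and, for every $\tau$, makes at most $2C\cdot\mathrm{OPT}_{\tau+2w}$ vetoes in expectation up to time $\tau$. At each time point it stores data only about sources less than $2w$ time points away.

*Proof.* For each $j\ge0$, run a separate controller on the sources with timestamps in $I_j=[jw,(j+2)w)$. Veto an output if one of these controllers vetoes it. Every witness of span $w$ lies within some $I_j$, so the accepted stream is safe.

Only intervals with $jw\le\tau$ contribute vetoes up to time $\tau$, and they lie below $\tau+2w$. A solution of the prophet for that horizon restricts to a solution on each of them. Each source belongs to at most two intervals, so the prophet's costs on these intervals sum to at most $2\,\mathrm{OPT}_{\tau+2w}$. ∎

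## 6 Lower bounds

The ratio must grow at least linearly with the rank. The reason is that an answer can remain unlikely while the expected number of warnings stays constant.

**Theorem 5.** For every $k\geq1$ there are a connected nonrecursive query of rank $k$ and a stream model, with each source silent with probability $1/2$, on which $\mathrm{OPT}>0$ and every controller has cost at least $\frac{k+3}4\cdot\mathrm{OPT}$. This holds even if the controller sees a whole time slice before deciding on it.

*Proof.* The query asks for $\mathsf{Alarm}(T)$, defined by the rule
$$\mathsf E(Y_0,Y_1,T)\wedge\mathsf E(Y_1,Y_2,T+1)\wedge\dots\wedge\mathsf E(Y_{k-1},Y_k,T+k-1)\to\mathsf{Alarm}(T).$$
Take a complete binary tree of depth $k$. For each edge from a node $u$ at depth $j$ to a child $v$, there is a source that emits $\mathsf E(u,v,j)$ with probability $1/2$ and is silent otherwise. A configuration is unsafe exactly when it contains a path from the root to a leaf. This has positive probability, so $\mathrm{OPT}>0$.

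*The prophet.* Let $q_j$ be the probability that a node at height $j$ is joined to a leaf by emitted edges. Then $q_0=1$ and
$$q_{j+1}=1-(1-q_j/2)^2=q_j(1-q_j/4).$$
Thus $1/q_{j+1}\ge1/q_j+1/4$, and so $q_j\le4/(j+4)$.

It suffices for the prophet to veto those edges at the root that start a complete path. Hence
$$\mathrm{OPT}\le2\cdot\tfrac12\,q_{k-1}\le\frac4{k+3}.$$

*The controller.* Let $N_j$ be the number of nodes at depth $j$ that are joined to the root by accepted edges. Let $V_j$ be the number of vetoes at time $j$.

These $N_j$ nodes are determined before slice $j$ is seen, and each emits one edge on average in that slice. Therefore
$$\mathbb E N_{j+1}\ge\mathbb E N_j-\mathbb E V_j.$$
We have $N_0=1$, and safety forces $N_k=0$. Summing gives $\sum_j\mathbb E V_j\ge1$. ∎

For fixed $\varepsilon\le1/2$, Theorems 1 and 5 thus determine the best possible ratio up to a factor $O(\log k)$. The next result shows that the main assumptions cannot simply be dropped.

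**Proposition 7.** In each of the following settings there is a fixed query for which no constant ratio holds over all stream models:

1. recursive queries, with no bound on the rank;
2. rank $2$, with correlated sources;
3. rank $2$, with independent sources but unequal veto costs.

*Proof.* For (1), use the program
$$\begin{aligned}
&\to\mathsf{Reach}(\mathsf{root},0)\\
\mathsf{Reach}(Y,T)\wedge\mathsf E(Y,U,T)&\to\mathsf{Reach}(U,T+1)\\
\mathsf{Reach}(Y,T)\wedge\mathsf{Last}(Y,U,T)&\to\mathsf{Alarm}(T).
\end{aligned}$$
Take the stream models of Theorem 5 for all $k$, with the predicate $\mathsf{Last}$ on the edges into leaves. The same proof applies.

For (2), use Example 1 with a certain switch request at time $0$. At time $1$, all $n$ ramp requests arrive together with probability $1/n$, and otherwise none arrives. Then $\mathrm{OPT}=1/n$. A controller either vetoes the switch and pays $1$, or accepts it and pays $n$ with probability $1/n$. Its cost is at least $1$.

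For (3), replace these ramp requests by a single one that arrives with probability $1/n$ and costs $n$ to veto. The calculation is the same. ∎

## 7 Related work and discussion

**Hypothetical answers.** The closest work is [1], which defines hypothetical answers and maintains them online. Preventive action appears there as motivation, without a cost model or a guarantee. Ronca et al. [2, 3] study when answers become definitive and when facts can be forgotten. Proposition 1 shows that the structural conditions considered in this line of work also bound the rank. We know of no earlier competitive guarantee for preventing answers to continuous queries.

**Resilience and enforcement.** If every source emits at most one fact, and distinct sources emit distinct facts, then $\mathrm{opt}(x)$ is the *resilience* of the query, studied offline by Freire et al. [5]. Sources with a single non-empty output form a tuple-independent probabilistic database [6]. Suppressing events to maintain a property is a standard form of runtime enforcement [7]. Benedikt, Puppis and Riveros [8] study offline and streaming repair of words in the worst case. Our bounds instead compare expected costs, and they are uniform over all object domains.

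**Online selection.** Prophet inequalities originate with Krengel and Sucheston [9]. Their combinatorial versions, such as [10, 11], approximate the value that is *accepted*. Such a guarantee allows a constant fraction of the stream to be rejected even when the prophet rejects almost nothing.

The objective of minimising rejections is due to Blum, Kalai and Kleinberg [12], for adversarial admission control with preemption. Online vertex cover with irrevocable decisions and adversarial input was studied by Demange and Paschos [13]. Etesami, Mahloujifar and Mahmoody [14] alter few coordinates of a product distribution online in order to reach a target set. Their bounds depend on the dimension and on the probability of the target, rather than on the offline optimum.

Our upper bounds use no property of Datalog beyond monotonicity and rank. They therefore apply to minimising rejections under any family of forbidden sets of size at most $k$, with independent arrivals in a fixed order.

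**Techniques.** Several ingredients have precedents.

- Revealing coordinates in random order, so that a forced coordinate is detected with probability at least $1/k$, is the idea behind the satisfiability coding lemma of Paturi, Pudlák and Zane [15]. Radhakrishnan [16] uses random orders in an entropy argument of a similar kind.
- The derivative in Theorem 1 is the Margulis–Russo formula.
- Committing to a solution computed on a sample is used in boosted sampling [17].
- A sweep is a systematic scan of Glauber dynamics. Replacing a simulated configuration by real arrivals while preserving its distribution is used for contention resolution by Aminian, Niazadeh and Nuti [18].
- The principle behind Lemma 6, that a slowly mixing chain still reaches a useful locally stationary distribution, is developed by Liu et al. [19].

What we add is the comparison with the prophet. It comes from masking an offline solution, charging vetoes to the resulting relative entropy, and covering all witnesses by $k+1$ masked monitors.

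## 8 Conclusions and future work

For negation-free queries of bounded rank over independent sources with unit veto costs, hypothetical answers can be acted upon at a cost within a constant factor of the offline optimum. When pre-processing terminates, a polynomial-time controller achieves such a factor. The probability of an individual warning is not a sufficient guide, as Example 2 shows. The controllers given here instead test each warning against simulated answer-free futures.

Two quantitative gaps remain. For sources that are silent with constant probability, the optimal ratio lies between $\Omega(k)$ and $O(k\log k)$. For arbitrary independent sources, it lies between $\Omega(k)$ and $O(k^2\log k)$. It is also open which recursive queries of unbounded rank admit a constant ratio, and which restricted forms of correlation can be tolerated. Programs with negation need a different approach, since a veto may then create an answer.
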